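# HOW MANY RESTORATION PHASES DOES AN ADAPTIVELY REGULARIZED SQP METHOD NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP method of Qiu and Chen decreases a dual regularization parameter until the linearized constraints hold to a relative accuracy $\gamma$, and calls feasibility restoration if this fails. We ask how often this can happen when no constraint qualification is assumed. For polynomial equality constraints $c$ of degree at most $D$ in $n$ variables, we prove that the points where this accuracy is unattainable occupy at most $O(D)^n/\gamma$ orders of magnitude of $\|c\|$. The bound is independent of the coefficients and of the number of constraints. It also bounds the restoration calls of the regularization loop that require a reduction of infeasibility, up to an additive logarithmic term. For this we assume bounded iterates, bounded Hessian approximations with a uniform inertia margin, and a sufficiently low regularization floor. For fixed $n$, $\gamma\le1/5$ and large $D$, the order $D^n/\gamma$ is attained. For $\gamma\le 1/5$, quadratic constraints can already cause exponentially many calls.

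*2020 Mathematics Subject Classification.* 90C55, 90C30, 14P10.

*Key words and phrases.* Equality constrained optimization, adaptive regularization, trust funnel, feasibility restoration, quantitative Sard theorem.

## 1. Introduction.

Consider the problem

$$\min\ f(x)\qquad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth. Write $J(x)=\nabla c(x)^T$ and $h(x)=\|c(x)\|$. Sequential quadratic programming (SQP) methods replace the constraints by $c(x)+J(x)d=0$. If $J(x)$ does not have full row rank, this system may have no solution.

Qiu and Chen [12] deal with such degeneracy by regularizing the SQP system adaptively. A step intended to improve feasibility only has to satisfy

$$\|c(x)+J(x)d\|\le\gamma\,h(x) \tag{2}$$

for a fixed $\gamma\in(0,1)$, a test akin to Hanke's discrepancy rule [9]. If the regularization parameter reaches a prescribed floor before a step is accepted, the method sets the objective aside and enters a restoration phase.

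Existing analyses control restoration through regularity. The filter and funnel methods of [7, 10] rely on the Mangasarian–Fromovitz condition to obtain compatible subproblems near a feasible point. The analysis in [14] assumes a uniformly full rank Jacobian near the feasible set. In [12], the linearized constraints are assumed to be consistent and of constant rank near feasible accumulation points. These results are local, and give no bound on the number of restoration phases that is uniform over a class of problems. Worst-case iteration bounds for funnel methods [3] involve a tolerance and analytic constants of the problem.

In this paper we count the restoration phases without any regularity. The basic result is geometric (Theorem 3.6). Let $c$ be polynomial of degree at most $D$. Take points at which (2) has no solution, and suppose that their values of $\log h$ are at least $\Delta$ apart. Then there are at most

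$$N(\gamma):=(12D+6)^n\Bigl(1+\frac{8n}{\gamma\Delta}\Bigr) \tag{3}$$

of them. A funnel never widens, so each order of magnitude of $h$ can be responsible for only boundedly many genuine restorations. This yields the counting result, Theorem 3.9. Section 4 gives lower bounds, including examples on which the Levenberg–Marquardt restoration of [12] is actually run.

The closest counting result that we know is due to Bolte, Hochart and Pauwels [2]. For $m$ polynomial inequalities of degree $D$, they bound the number of diagonal perturbations violating the Mangasarian–Fromovitz condition by $D(2D-1)^n(2D+1)^m$. In our setting the exceptional levels can fill intervals, and the Jacobian may be rank deficient everywhere. Yomdin's quantitative Sard theorem [15] covers near-critical values at a fixed absolute resolution, whereas we need a relative estimate across all scales at once.

Our proof borrows from [15, 4] the idea of following an algebraic curve of extremal points on level sets. The combination of the spherical Crofton formula with a multihomogeneous Bézout bound appears in [5], for the curvature of central paths. What connects these tools to (2) is Lemma 3.4: where (2) is unsolvable, $\log\|c\|$ can change only if the direction of $c$ turns.

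All norms are Euclidean. A subscript $k$ denotes evaluation at the iterate $x_k$. We write $A\succeq B$ if $A-B$ is positive semidefinite, and we identify $\mathbb C$ with $\mathbb R^2$.

Section 2 recalls the method. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 discusses the limits of the results.

## 2. Algorithm description.

**2.1. Regularization and step acceptance.** Trial steps solve

$$\begin{pmatrix}H_k&J_k^T\\ J_k&-vI\end{pmatrix}\begin{pmatrix}d\\ y\end{pmatrix}=-\begin{pmatrix}\nabla f_k\\ c_k\end{pmatrix}, \tag{4}$$

where $H_k$ includes any primal regularization. Note that $vy=c_k+J_kd$. With $h_k^{\max}$ denoting the width of the funnel, the tests are

$$-\nabla f_k^Td\ge\gamma_1h_k^{\sigma_1}, \tag{5}$$

$$v\|y\|\le\gamma h_k^{\max}, \tag{6}$$

$$v\|y\|\le\gamma h_k. \tag{7}$$

The floor for $v$ is $v_k^{\min}=\min\{v_{\min},\gamma_{\min}h_k^{\sigma_v}\}$. All parameters are positive, $\gamma,\kappa_h,\bar\kappa_h,\kappa_r\in(0,1)$, and $\rho\in(0,1-\gamma)$. Our $\gamma$ is the $\gamma_2$ of [12].

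**Algorithm 1** (Qiu and Chen). Given $x_0$, put $h_0^{\max}=\max\{h_0,10\}$. Iteration $k$ is as follows.

1. Choose $v_k^{\rm in}\ge\nu$ and a symmetric $H_k$ such that $H_k+J_k^TJ_k/v_k^{\rm in}$ is positive definite. Set $v=v_k^{\rm in}$.
2. Solve (4). If (5) and (6) hold, perform Step 3. If (5) fails and (7) holds, perform Step 4. Otherwise, halve $v$ and repeat Step 2 if $v\ge v_k^{\min}$, and perform Step 5 if $v<v_k^{\min}$.
3. (*$f$-iteration.*) Backtrack to $x_{k+1}=x_k+\alpha d$ with $f_{k+1}\le f_k+\rho\alpha\nabla f_k^Td$ and $h_{k+1}\le h_k^{\max}$. Put $h_{k+1}^{\max}=h_k^{\max}$.
4. (*$h$-iteration.*) Backtrack to $x_{k+1}=x_k+\alpha d$ with $h_{k+1}\le(1-\rho\alpha)h_k$. Put $h_{k+1}^{\max}=\max\{\kappa_hh_k^{\max},\ \bar\kappa_hh_k+(1-\bar\kappa_h)h_{k+1}\}$.
5. (*Restoration.*) Put $h_{k+1}^{\max}=\kappa_rh_k^{\max}$ and find $x_{k+1}$ with $h_{k+1}\le h_{k+1}^{\max}$. If this fails, the run ends.

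By induction, $h_k\le h_k^{\max}$ and $\{h_k^{\max}\}$ is nonincreasing. Both line searches terminate, because $h(x_k+\alpha d)\le(1-\alpha)h_k+\alpha v\|y\|+o(\alpha)$ and a nonzero $d$ in Step 3 is a descent direction for $f$.

We have therefore omitted the safeguard of [12] that also calls restoration after a very short line search step. If it is retained, our upper bounds hold with the same proofs for the calls issued by Step 2.

**2.2. Feasibility restoration.** The upper bounds allow any procedure in Step 5. The lower bounds use the procedure of [12], which repeats the Levenberg–Marquardt step

$$d=-(J^TJ+h^{\sigma_r}I)^{-1}J^Tc,\qquad \sigma_r\in[1,2], \tag{8}$$

until the new funnel is reached. The step length is the largest $\alpha\in\{1,\frac12,\dots\}$ such that

$$\|c(x+\alpha d)\|^2\le(1-\rho)\|c\|^2+\rho\|c+\alpha Jd\|^2. \tag{9}$$

A call at iteration $k$ is **effective** if $h_k>h_{k+1}^{\max}$. At any other call, $x_k$ itself already passes the exit test of Step 5. In statements about the algorithm, $\Delta=\log(1/\kappa_r)$.

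## 3. Upper bounds.

We use the following hypotheses.

**Assumption 3.1.** There are positive constants $R,G,M,\eta$ such that

- **(A1)** $\|x_k\|\le R$ and $\|\nabla f_k\|\le G$ for all $k$;
- **(A2)** $MI\succeq H_k$ and $H_k+J_k^TJ_k/v_k^{\rm in}\succeq\eta I$ for all $k$;
- **(A3)** $\sigma_v>2$ and $v_{\min}\le\gamma^2\nu/16$.

The second condition in (A2) is the inertia test of [12] with a uniform margin. It allows indefinite $H_k$. The parameter values used in the experiments of [12] satisfy (A3).

We assume neither consistency nor constant rank. When imposed on a whole neighborhood, these two conditions leave room only for a trivial kind of degeneracy.

**Proposition 3.2.** *Let $c(\bar x)=0$. Suppose that for all $x$ near $\bar x$ the matrix $J(x)$ has rank $r$ and $c(x)+J(x)p=0$ is solvable. Then, near $\bar x$, all constraints are linear combinations with constant coefficients of $r$ constraints whose gradients are independent.*

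*Proof.* By the constant rank theorem, after reordering, $c=(w,\chi(w))$ near $\bar x$. Here $w$ is a submersion into $\mathbb R^r$, and $\chi$ is $C^1$ with $\chi(0)=0$. Solvability gives $\chi(w)=\chi'(w)w$ for all small $w$. Hence $\chi(sw)/s$ is constant for $s\in(0,1]$. Letting $s\to0$ gives $\chi(w)=\chi'(0)w$. $\square$

### 3.1. Preliminary results.

**Definition 3.3.** Let $\gamma\in(0,1)$ and $R\in(0,\infty]$. A point $x$ is *$(\gamma,R)$-obstructed* if $\|x\|\le R$ and

$$\|c(x)+J(x)p\|>\gamma h(x)\qquad\text{for all }p\text{ with }\|p\|\le R.$$

Taking $p=0$ shows that obstructed points lie in $\Omega=\{x:h(x)>0\}$. On $\Omega$ define $\ell=\log h$, $u=c/h$, and $\theta\in[0,1]$ by

$$\theta(x)^2=\min_p\Bigl\{\frac{\|c+Jp\|^2}{h^2}+\gamma^2\|p\|^2\Bigr\}. \tag{10}$$

If $\theta(x)\le\gamma$, the minimizer satisfies $\|c+Jp\|\le\gamma h$ and $\|p\|\le1$. Thus $\theta>\gamma$ at every $(\gamma,1)$-obstructed point.

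**Lemma 3.4.** *Along any $C^1$ curve in $\Omega$,*

$$\theta\,|\ell'|\le\|u'\|+\gamma\|x'\|. \tag{11}$$

*Proof.* Differentiating $c=hu$ gives $Jx'=h(\ell'u+u')$. If $\ell'\ne0$, the vector $p=-x'/\ell'$ satisfies $c+Jp=-hu'/\ell'$. Inserting it in (10) gives $\theta^2\ell'^2\le\|u'\|^2+\gamma^2\|x'\|^2$. $\square$

Now let the components of $c$ be polynomials of degree at most $D$, where $D\ge1$. Put $E=2D+1$ and $A=(6E)^n$, and consider the polynomial

$$P(x,p)=\|c+Jp\|^2+\gamma^2h^2\Bigl(\|p\|^2-\frac{1+\|x\|^2}{2}\Bigr).$$

On $\Omega$, the matrix $\nabla^2_{pp}P=2(J^TJ+\gamma^2h^2I)$ is positive definite. So $P(x,\cdot)$ has a unique minimizer $p(x)$, which is smooth in $x$. The function

$$\varphi(x)=P(x,p(x))=h^2\Bigl(\theta^2-\gamma^2\,\frac{1+\|x\|^2}{2}\Bigr)$$

is smooth, and $\nabla\varphi(x)=\nabla_xP(x,p(x))$. The open set $U=\{x\in\Omega:\varphi(x)>0\}$ contains all $(\gamma,1)$-obstructed points. Since $\theta\le1$, we also have

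$$\theta>\gamma/\sqrt2\quad\text{and}\quad\|x\|<r_0:=\sqrt2/\gamma\qquad\text{on }U. \tag{12}$$

We need two classical facts.

*Multihomogeneous Bézout bound* [11]. Consider $n_1+n_2$ polynomial equations in two groups of $n_1$ and $n_2$ unknowns. Suppose that the $i$th equation has degree at most $a_i$ in the first group and $b_i$ in the second. Then the number of nonsingular solutions is at most the coefficient of $X^{n_1}Y^{n_2}$ in $\prod_i(a_iX+b_iY)$.

*Crofton formula* [13]. The length of a smooth curve $u$ in the unit sphere of $\mathbb R^m$, counted with multiplicity, is $\pi$ times the mean number of zeros of $w^Tu$. Here $w$ is uniformly distributed on the sphere.

**Lemma 3.5.** *For almost every $a\in\mathbb R^n$, the function $\psi(x)=\varphi(x)+a^Tx$ has the following properties.*

*(a) It has at most $A$ critical points in $U$.*

*(b) The values of $\ell$ on*

$$\Gamma=\{(x,\lambda)\in U\times\mathbb R:\ \nabla\psi(x)=\lambda\nabla(h^2)(x)\}$$

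*form a set of Lebesgue measure at most $4nA/\gamma$.*

*Proof.* By Sard's theorem, almost every $a$ is a regular value of both $-\nabla\varphi$ and $(x,\lambda)\mapsto\lambda\nabla(h^2)-\nabla\varphi$. Fix such an $a$. Then the critical points of $\psi$ are nondegenerate, and $\Gamma$ is empty or a smooth one-dimensional manifold.

Each $(x,\lambda)\in\Gamma$, together with $p=p(x)$, solves

$$\nabla_pP=0,\qquad\nabla_xP+a-\lambda\nabla(h^2)=0. \tag{13}$$

In the groups $x$ and $(p,\lambda)$, the first $n$ equations have degrees at most $(E,1)$, and the last $n$ have degrees at most $(E,2)$. The Schur complement of the nonsingular block $\nabla_{pp}^2P$ in the Jacobian of (13) is the Jacobian of the equations defining $\Gamma$. The same holds when $\lambda$ is fixed at $0$.

A critical point of $\psi$ therefore gives a nonsingular solution $(x,p)$ of (13) with $\lambda=0$. The coefficient of $X^nY^n$ in $(EX+Y)^n(EX+2Y)^n$ is at most $E^n2^n3^n=A$. This proves (a).

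Next let $q(x)$ be a polynomial of degree at most $e$. A zero of $q$ on $\Gamma$ at which the derivative along $\Gamma$ is nonzero gives a nonsingular solution of (13) augmented by $q=0$. The Bézout product acquires the factor $eX$, and we now take the coefficient of $X^nY^{n+1}$. So the number of these simple zeros is at most

$$eE^{n-1}6^n=eA/E. \tag{14}$$

Since $c\ne0$ on $U$, parametric transversality shows that $w^Tc$ has only simple zeros on $\Gamma$ for almost every $w$. By (14) and the Crofton formula,

$$\int_\Gamma\|du\|\le\pi DA/E\le\pi A/2.$$

Similarly, a coordinate $x^{(j)}$ takes almost every value at most $A/E$ times on $\Gamma$, and its values lie in $(-r_0,r_0)$. Hence

$$\int_\Gamma\|dx\|\le\sum_{j=1}^n\int_\Gamma|dx^{(j)}|\le 2nr_0A/E.$$

By (11), (12) and $E\ge3$, the measure in (b) is at most

$$\int_\Gamma|d\ell|\le\frac{\sqrt2}{\gamma}\Bigl(\frac{\pi A}{2}+\frac{2n\gamma r_0A}{E}\Bigr)=\frac A\gamma\Bigl(\frac\pi{\sqrt2}+\frac{4n}E\Bigr)\le\frac{4nA}\gamma.\qquad\square$$

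**Theorem 3.6.** *Let $c:\mathbb R^n\to\mathbb R^m$ be polynomial of degree at most $D$. Let $\gamma\in(0,1)$, $R\in(0,\infty]$ and $\Delta>0$. If $z_1,\dots,z_q$ are $(\gamma,R)$-obstructed and $|\ell(z_i)-\ell(z_j)|\ge\Delta$ for $i\ne j$, then $q\le N(\gamma)$, with $N$ as in (3).*

*Proof.* Finitely many $(\gamma,\infty)$-obstructed points are $(\gamma,R)$-obstructed for all large finite $R$. Replacing $c(x)$ by $c(Rx)$, we may therefore assume $R=1$. Then every $z_i$ lies in $U$.

Let $\varepsilon=\frac14\min_i\varphi(z_i)>0$, and choose $a$ as in Lemma 3.5 with $\|a\|<\varepsilon/r_0$. The sets

$$K_i=\{x\in\Omega:\ \|x\|\le r_0,\ \ |\ell(x)-\ell(z_i)|\le\Delta/2,\ \ \psi(x)\ge2\varepsilon\}$$

are compact. On $K_i$ we have $\varphi>\varepsilon$. Thus $K_i\subset U$, and by (12) the constraint $\|x\|\le r_0$ is never active. Moreover $\psi(z_i)>3\varepsilon$. Let $C_i$ be the connected component of $K_i$ containing $z_i$. The intervals $I_i=(\ell(z_i)-\Delta/2,\ \ell(z_i)+\Delta/2)$ are pairwise disjoint. There are two cases.

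*Case 1: $\ell(C_i)\subset I_i$.* At a maximizer of $\psi$ on $C_i$, all inequalities defining $K_i$ are strict. A ball around this point lies in $K_i$, hence in $C_i$, so the point is critical for $\psi$. Different indices give different points. By Lemma 3.5(a), this case covers at most $A$ indices.

*Case 2: $\ell(C_i)$ contains an endpoint of $I_i$.* By connectedness, $\ell(C_i)$ contains a subinterval of $I_i$ of length $\Delta/2$. Almost every $s$ in this subinterval is a regular value of $\ell$. For such an $s$, maximize $\psi$ on the nonempty compact set $K_i\cap\{\ell=s\}$. The maximizer is a local maximizer on the hypersurface $\{\ell=s\}$, because any nearby point of it with larger $\psi$ would belong to $K_i$. By the Lagrange multiplier rule, $s$ is a value of $\ell$ on $\Gamma$. By Lemma 3.5(b), this case covers at most $(2/\Delta)(4nA/\gamma)$ indices.

Adding the two counts gives $q\le A(1+8n/(\gamma\Delta))=N(\gamma)$. $\square$

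### 3.2. Termination of the regularization loop.

We next show that the loop finds an acceptable step at unobstructed points, except in one explicit range of infeasibility. Put

$$Q=\frac{G^2}\eta+2GR+MR^2,\qquad h_-=\Bigl(\frac{\gamma^2}{2Q\gamma_{\min}}\Bigr)^{1/(\sigma_v-2)},\qquad h_+=\frac{\sqrt{2Qv_{\min}}}{\gamma},$$

and let $T=\max\{0,\log(h_+/h_-)\}$. For fixed algorithmic parameters, $T=O(\log(2+Q))$.

**Lemma 3.7.** *Suppose that Assumption 3.1 holds and that $x_k$ is not $(\gamma/2,R)$-obstructed. Then the solution of (4) satisfies (7) whenever*

$$0<v\le\min\Bigl\{\frac{\gamma^2\nu}{16},\ \frac{\gamma^2h_k^2}{2Q}\Bigr\}.$$

*Proof.* Since $v\le v_k^{\rm in}$, the step $d$ minimizes the strictly convex function

$$\mu(p)=\nabla f_k^Tp+\tfrac12p^TH_kp+\frac1{2v}\|c_k+J_kp\|^2.$$

Let $r=c_k+J_kd=vy$. Using (A2), $v_k^{\rm in}\ge\nu$ and $\|J_kd\|\le\|r\|+h_k$, we obtain

$$\mu(d)\ge-\frac{G^2}{2\eta}-\frac{(\|r\|+h_k)^2}{2\nu}+\frac{\|r\|^2}{2v}.$$

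By hypothesis there is $p$ with $\|p\|\le R$ and $\|c_k+J_kp\|\le\gamma h_k/2$. For this vector, $\mu(p)\le GR+MR^2/2+\gamma^2h_k^2/(8v)$. Therefore

$$\|r\|^2\le\frac{\gamma^2h_k^2}4+vQ+\frac v\nu(\|r\|+h_k)^2.$$

Suppose that $\|r\|>\gamma h_k$. Then $\|r\|+h_k<2\|r\|/\gamma$, and the three terms on the right are less than $\|r\|^2/4$, $\|r\|^2/2$ and $\|r\|^2/4$, respectively. This is a contradiction. $\square$

**Corollary 3.8.** *Under Assumption 3.1, if Step 2 calls restoration at iteration $k$, then $x_k$ is $(\gamma/2,R)$-obstructed or $h_-<h_k<h_+$.*

*Proof.* The last trial value satisfies $0<v<v_k^{\min}\le\gamma^2\nu/16$. In particular $h_k>0$. Condition (7) fails for this $v$, since (7) implies (6) and the step would have been accepted whether or not (5) holds. If $x_k$ is not obstructed, Lemma 3.7 gives

$$\frac{\gamma^2h_k^2}{2Q}<v<\min\{v_{\min},\gamma_{\min}h_k^{\sigma_v}\},$$

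and hence $h_-<h_k<h_+$. $\square$

### 3.3. The counting theorem.

**Theorem 3.9.** *Consider any run of Algorithm 1, with any restoration procedure.*

*(1) If $c$ is polynomial of degree at most $D$, then at most $2N(\gamma)$ effective calls are made at $(\gamma,\infty)$-obstructed points.*

*(2) If in addition Assumption 3.1 holds, the total number of effective calls is at most*

$$2(12D+6)^n\Bigl(1+\frac{16n}{\gamma\Delta}\Bigr)+2+\frac{2T}\Delta.$$

*(3) If $c$ is real analytic and Assumption 3.1 holds, there are only finitely many calls, effective or not.*

*Proof.* Let $k<l<j$ be iterations with effective calls. Then

$$h_j\le h_{l+1}^{\max}=\kappa_rh_l^{\max}\le\kappa_rh_{k+1}^{\max}<\kappa_rh_k.$$

Number the effective calls consecutively and split them by parity. Within each class, the values of $\ell$ are at least $\Delta$ apart. Theorem 3.6 now gives (1).

Each class contains at most $N(\gamma/2)$ points that are $(\gamma/2,R)$-obstructed, and at most $1+T/\Delta$ points with $h_-<h<h_+$. Together with Corollary 3.8, this gives (2).

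For (3) we adapt the usual curve selection proof of the Bochnak–Łojasiewicz inequality [1]. Rescale so that $R=1$, and use (10) and (11) with $\gamma'=\gamma/2$. We claim that $h$ is bounded away from zero on the set of $(\gamma',1)$-obstructed points.

This set is definable in the o-minimal structure $\mathbb R_{\rm an}$. If the claim fails, its image under $h$ contains an interval $(0,s_0)$. Definable choice gives a curve $x(s)$ of obstructed points with $h(x(s))=s$. By the monotonicity theorem, after decreasing $s_0$, all coordinates of $x(s)$ and $u(x(s))$ are $C^1$ and monotone; see [6] for these facts. The coordinates are bounded, so $\|x'\|$ and $\|u'\|$ are integrable on $(0,s_0)$. But (11) gives $\gamma'/s\le\|u'\|+\gamma'\|x'\|$, a contradiction.

By the claim and Corollary 3.8, there is $h_*>0$ such that $h_k^{\max}\ge h_k\ge h_*$ at every call. Each call multiplies $h_k^{\max}$ by $\kappa_r$, so there are finitely many. $\square$

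If Step 5 uses $h_{k+1}^{\max}=\kappa_rh_k$ instead, every call is effective, and consecutive calls have values of $\ell$ at least $\Delta$ apart. The bounds in (1) and (2) then apply with the word "effective" removed.

## 4. Lower bounds.

First, the growth in $n$ and $D$ in Theorem 3.6 is correct up to the constant in the base.

**Proposition 4.1.** *For $n\ge1$, $D\ge2$, $\gamma\in(0,1)$ and $\Delta>0$, some polynomial map $c:\mathbb R^n\to\mathbb R^{n+1}$ of degree at most $D$ has at least $(2D/3)^n$ points that are $(\gamma,\infty)$-obstructed and whose values of $\ell$ are at least $\Delta$ apart.*

*Proof.* Let $a=\lfloor n/D\rfloor$ and $k=n-a$, so that $k\le(a+1)(D-1)$. On variables $\xi_1,\dots,\xi_k$ impose

$$\prod_{i=0}^{D-1}\bigl(\xi_j-\exp(i\Delta D^{j-1})\bigr)=0,\qquad j=1,\dots,k.$$

Split these variables into $a+1$ groups of at most $D-1$, with products $\pi_1,\dots,\pi_{a+1}$. Put $w_0=1$, and introduce $a$ more variables by the equations $w_i=w_{i-1}\pi_i$.

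The resulting square system $g=0$ has $D^k$ solutions, all nonsingular. On them, $F=w_a\pi_{a+1}$ takes the values $\exp(j\Delta)$, $0\le j<D^k$.

Let $c=(\Lambda g,F)$. At a zero of $g$, the inequality $\|c+Jp\|\le\gamma h$ forces $p=O(1/\Lambda)$ and $|F+\nabla F^Tp|\le\gamma F$. This is impossible for large $\Lambda$. Finally, $D^k\ge(D/D^{1/D})^n\ge(2D/3)^n$. $\square$

An algorithm need not visit the points of this example. The next theorem concerns actual runs.

**Theorem 4.2.** *Let $n\ge1$, $D\ge2$ and $0<\gamma\le1/5$, and let Algorithm 1 use the restoration (8)–(9). Let $S$ be either*

*(a) $S=\frac32D^{\lfloor(n-1)/2\rfloor}$, or*

*(b) $S=\dfrac{(D/n)^n}{30\gamma}$, provided $(D/n)^n\ge1/\gamma$.*

*Then there are a feasible problem (1), with $f=0$ and $n+1$ constraints of degree at most $D$, and a starting point for which the first $\lceil S/\Delta\rceil$ iterations are effective calls at $(\gamma,\infty)$-obstructed points. This holds for all admissible choices in Step 1.*

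Hence, for fixed $n$ and $\kappa_r$, $\gamma\le1/5$ and $D\ge n\gamma^{-1/n}$, the worst case in Theorem 3.9(1) has the exact order $D^n/\gamma$. For $D=2$, part (a) is exponential in $n$.

The proof uses two lemmas. The first confines the algorithm to a spiral, and the second constructs long spirals. Call a polynomial $\Phi:\mathbb R\to\mathbb C$ a *$\gamma$-spiral* on $[t_0,t_1]$ if, on this interval,

$$\Phi\ne0,\qquad\operatorname{Re}(\Phi'/\Phi)>0,\qquad|\operatorname{Im}(\Phi'/\Phi)|>\gamma|\Phi'/\Phi|. \tag{15}$$

Its *height* is $\log|\Phi(t_1)/\Phi(t_0)|$. The last inequality in (15) says that $\min_{s\in\mathbb R}|\Phi+s\Phi'|>\gamma|\Phi|$.

**Lemma 4.3.** *Let $g_j(\xi)=\xi_{j+1}-P_j(\xi_1,\dots,\xi_j)$, $1\le j<n$, with polynomials $P_j$. Parametrize the curve $g=0$ as $\xi(t)$, with $t=\xi_1$. Let $F:\mathbb R^n\to\mathbb C$ be polynomial. Suppose that $\Phi(t)=F(\xi(t))$ is a $\gamma$-spiral of height $S$ on $[t_0,t_1]$, with $|\Phi(t_1)|\ge10$. Then there are $\Lambda,L>0$ such that, for*

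$$f=0,\qquad c(x)=\bigl(\Lambda g(x/L),\,F(x/L)\bigr),\qquad x_0=L\xi(t_1),$$

*the first $\lceil S/\Delta\rceil$ iterations of Algorithm 1 with restoration (8)–(9) are effective calls at $(\gamma,\infty)$-obstructed points.*

*Proof.* If $n=1$, all terms involving $g$ are absent. Note that $h_0^{\max}=h_0=|\Phi(t_1)|$. Put $k_*=\lceil S/\Delta\rceil-1$, so that $|\Phi(t_0)|<\kappa_r^{k_*}h_0$. Choose $t_2>t_1$ such that (15) holds on $[t_0,t_2]$.

The functions $(t,g)$ are global coordinates on $\mathbb R^n$. Let $e(\xi)=\partial\xi/\partial t$ in these coordinates, so that $g'e=0$. On the compact set $\{t_0\le t\le t_2,\ \|g\|\le1\}$ there are constants $s_0,B>0$ with $\|g'^Tw\|\ge s_0\|w\|$ for all $w$ and $\|F'^TF\|\le B$. Set $\beta=2B/s_0$ and

$$\tilde c=(\Lambda g,F),\qquad W=\tilde c'^{\,T}\tilde c,\qquad\mathcal T=\{t_0\le t\le t_2,\ \|g\|\le2\beta/\Lambda^2\}.$$

*Choice of $\Lambda$.* As $\Lambda\to\infty$, we have $\xi-\xi(t)\to0$ and $\Lambda g\to0$ uniformly on $\mathcal T$. For large $\Lambda$, the following statements hold on $\mathcal T$.

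(i) $W\ne0$. Indeed, $e^TW=F^TF'e$ is uniformly close to $\operatorname{Re}(\overline\Phi\Phi')>0$.

(ii) $\|\tilde c\|>h_0$ where $t\ge(t_1+t_2)/2$, and $\|\tilde c\|<\kappa_r^{k_*}h_0$ where $t=t_0$. This is because $\|\tilde c\|$ is uniformly close to the strictly increasing function $|\Phi(t)|$.

(iii) Every point is $(\gamma,\infty)$-obstructed. To see this, suppose $\|\tilde c+\tilde c'p\|\le\gamma\|\tilde c\|$. Then $g'p=O(1/\Lambda)$, so $p=se+O(1/\Lambda)$ for some real $s$. It follows that $\|F+sF'e\|\le\gamma|\Phi(t)|+o(1)$. However, $\min_s\|F+sF'e\|$ is uniformly close to $\min_s|\Phi+s\Phi'|$. This contradicts (15) on the compact interval $[t_0,t_2]$.

Fix such a $\Lambda$. Property (iii) is unaffected by the scaling $x=L\xi$.

*Choice of $L$.* In the variable $\xi$, the step (8) equals

$$-L^{-2}h^{-\sigma_r}W+O(L^{-4})$$

uniformly on $\mathcal T$. Both $\|c(x+d)\|^2$ and $\|c+Jd\|^2$ equal

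$$h^2-2L^{-2}h^{-\sigma_r}\|W\|^2+O(L^{-4}).$$

By (i), for large $L$ the test (9) accepts $\alpha=1$. Each step from $\mathcal T$ then lowers $h$ by at least a fixed positive amount, and multiplies it by a factor greater than $\kappa_r$.

If $\|g\|\ge\beta/\Lambda^2$, then

$$(g'^Tg)^TW\ge\|g'^Tg\|\bigl(\Lambda^2s_0\|g\|-B\bigr)\ge Bs_0\beta/\Lambda^2>0,$$

so the step decreases $\|g\|$ when $L$ is large. If $\|g\|<\beta/\Lambda^2$, the step is too short to take $\|g\|$ beyond $2\beta/\Lambda^2$.

Consider the sequence generated by (8)–(9) from $x_0$. It cannot leave $\mathcal T$ by violating the bound on $\|g\|$. By (ii), the decrease of $h$ and the shortness of the steps, it cannot leave through $t=t_2$. Since $h$ drops by a fixed amount at each step, it must leave through $t=t_0$. Its last point before leaving has $t=t_0+O(L^{-2})$. For large $L$, (ii) shows that $h<\kappa_r^{k_*}h_0$ at this point.

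*The run of Algorithm 1.* On $\mathcal T$, test (5) fails because $f=0$, and (7) fails for every $v$ by (iii). Every iteration starting in $\mathcal T$ is therefore a call.

By induction, for $0\le k\le k_*$ we have $h_k^{\max}=\kappa_r^kh_0$, and $x_k$ is the first point of the above sequence with $h\le\kappa_r^kh_0$. This point lies in $\mathcal T$. Since every step multiplies $h$ by more than $\kappa_r$, we also have $h_k>\kappa_r^{k+1}h_0$. Thus the call at iteration $k$ is effective. $\square$

**Lemma 4.4.** *For integers $l,K\ge1$, let*

$$Z_l(t)=t\prod_{j=1}^l(t+\mathrm i\,e^j).$$

*If $\gamma\le\frac{2}{5(l+1)}$, then $Z_l^K$ is a $\gamma$-spiral on $[e^{1/2},e^{l+1/2}]$, of height $Kl(l+2)/2$.*

*Proof.* It suffices to treat $K=1$. With $t=e^s$,

$$\frac{tZ_l'}{Z_l}=1+\sum_{j=1}^l\frac1{1+e^{2(j-s)}}-\mathrm i\sum_{j=1}^l\frac1{2\cosh(s-j)}.$$

The real part lies in $(1,l+1)$. For $s\in[\frac12,l+\frac12]$, the imaginary part has absolute value at least $1/(2\cosh\frac12)>0.44$. Since

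$$\frac{0.44}{\sqrt{(l+1)^2+0.44^2}}>\frac{0.4}{l+1},$$

condition (15) holds. The height is the integral of the real part with respect to $s$. The symmetry $(s,j)\mapsto(l+1-s,\,l+1-j)$ replaces each term of the first sum by one minus that term. The integral is therefore $l+l^2/2$. $\square$

*Proof of Theorem 4.2.* In each case we apply Lemma 4.3 to a power of some $Z_l$, multiplied by a constant so that $|\Phi(t_1)|\ge10$. The problem is feasible because $Z_l(0)=0$.

(a) Let $k=\lfloor(n-1)/2\rfloor$. Use $2k$ real variables as complex variables $z_1,\dots,z_k$, and impose $z_1=Z_1(t)$ and $z_{j+1}=z_j^D$. If a real variable is left over, constrain it to be zero. Take $F=z_k^D$, or $F=Z_1(t)$ if $k=0$. Then $\Phi=Z_1^{D^k}$, which has height $\frac32D^k$.

(b) Let $l=\lfloor2/(5\gamma)\rfloor-1\ge1$. Then $l\ge(l+2)/3>2/(15\gamma)$. Put $b=\lfloor D/n\rfloor+1$, so that $b^n>(D/n)^n\ge1/\gamma>l+1$. The integer $K=\lfloor(b^n-1)/(l+1)\rfloor$ is positive and satisfies

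$$b^n/2\le K(l+1)<b^n.$$

Impose $\xi_{j+1}=\xi_j^b$ for $j<n$, noting that $b\le D$ when $n\ge2$. By expansion in base $b$, every power $t^r$ with $r<b^n$ agrees on this curve with a monomial in $\xi$ of degree at most $n(b-1)\le D$. Hence $Z_l^K$ is the restriction of a polynomial $F$ of degree at most $D$. Its height is

$$\frac{Kl(l+2)}2\ge\frac{l\,b^n}4>\frac{(D/n)^n}{30\gamma}.\qquad\square$$

## 5. Final remarks.

Three examples mark the limits of the results. In the first two, $n=1$, $f=0$, and restoration is (8)–(9).

*The threshold $2$ in (A3) cannot be lowered.* Given $\sigma_v<2$, choose $D$ with $\sigma_v<2-2/D$, and let $c(x)=x^D$ and $H_k=1$. Then (7) is equivalent to $v\le\frac{\gamma}{1-\gamma}D^2h_k^{2-2/D}$. For small $x_k>0$, every trial value is at least $\frac12\gamma_{\min}h_k^{\sigma_v}$ and so violates this inequality. Restoration steps point towards $0$ and have length at most $x/D$. From a small $x_0>0$, the method therefore makes infinitely many calls.

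*Smoothness cannot replace analyticity.* Let $c(x)=\exp(-(1+\mathrm i)/x^2)$, with $c(0)=0$. For $\gamma<1/\sqrt2$, every $x\ne0$ is $(\gamma,\infty)$-obstructed, although $h$ has no infeasible stationary point. Restoration steps point towards $0$ and have length at most $|x|^3/(2\sqrt2)$. From $x_0\in(0,1]$, every iteration is a call.

*Theorem 3.6 does not extend to inequalities.* Consider $x\le0$ and $-\Lambda x^2\le0$, and measure infeasibility by the norm of the positive parts. At $x>0$ the violation is $x$. Reducing the linearized violation to $x/4$ requires a step $p\le-3x/4$. Such a step violates the second linearized constraint by at least $\Lambda x^2/2$. The reduction is thus impossible for all $x>1/(2\Lambda)$, and the number of affected orders of magnitude in $(0,1]$ is unbounded as $\Lambda\to\infty$.

For fixed $D$ and growing $n$, a gap remains between the roughly $D^{n/2}$ calls of Theorem 4.2(a) and the upper bound. By Proposition 4.1, the exponent $n$ cannot be reduced for large $D$ by counting obstructed levels alone. Our results also do not bound the work within a restoration phase or guarantee its success.
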